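# The slowest power law for the residual of a nonexpansive flow in low and in even dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the system $\dot x=T(x)-x$, where $T$ is a nonexpansive operator on Euclidean $\mathbb R^d$ with a fixed point. Its fixed point residual is known to be $o(1/\sqrt t)$. We study the infimum $\alpha_d$ of the exponents $\alpha$ for which one trajectory can keep its residual above $t^{-\alpha}$ for all large $t$. We prove that $\alpha_d=1$ exactly when $d\le4$. Thus, up to dimension four, every residual falls below $t^{-1+\varepsilon}$ at arbitrarily large times, and this fails in dimension five. We also determine $\alpha_d$ for every $d\ge9$, by a formula which has a second branch in even dimensions. For $5\le d\le8$ we obtain only two-sided bounds.

## 1 Introduction and preliminaries

Let $T$ be a nonexpansive operator on a real Hilbert space with $\operatorname{Fix}T\neq\emptyset$. Boţ and Csetnek [2] studied the system $\dot x=\lambda(t)(T(x)-x)$, which a change of time reduces to

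$$\dot x(t)=T(x(t))-x(t),\qquad x(0)=x_0.\tag{1}$$

They proved that the trajectory converges weakly to a fixed point, and that the residual $v(t)=\|T(x(t))-x(t)\|$ is $o(1/\sqrt t)$.

The corresponding discrete rates are due to Brézis and Lions [3] and to Davis and Yin [6]. The examples known to us that show their optimality are of two kinds. Gu and Yang [8] use a planar rotation tuned to the number of iterations, for which the residual eventually decays exponentially. Davis and Yin [6] use one operator for all iterations, but in infinite dimension. Faster rates for (1) are known under regularity assumptions on $T$, see [4].

We ask what happens for one operator in a fixed finite dimension, without regularity assumptions. The estimate $o(1/\sqrt t)$ cannot be improved at *all* large times, even in the plane (Remark 13). It does improve at arbitrarily large times. Call $\alpha$ *sustainable in $\mathbb R^d$* if some trajectory of (1), for some nonexpansive $T:\mathbb R^d\to\mathbb R^d$ with a fixed point, satisfies

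$$v(t)\ge t^{-\alpha}\quad\text{for all large }t.\tag{2}$$

Let $\alpha_d$ be the infimum of the sustainable exponents. It is nonincreasing in $d$, and it is the supremum of the $\alpha$ for which $\liminf_{t\to\infty}t^\alpha v(t)=0$ always holds in $\mathbb R^d$. For $d\ge8$ put $m=\lfloor(d-3)/2\rfloor$ and

$$Q_d(q)=\begin{cases}q^m,&d\text{ odd},\\ \max\{q^m,\ q^{m+1}-2\},&d\text{ even},\end{cases}\qquad a_d=\min_{q>0}\frac{2+qQ_d(q)}{2+2Q_d(q)}.$$

**Theorem 1.** *The following hold:*

*(i) $\alpha_d=1$ for $1\le d\le4$;*

*(ii) $3/4\le\alpha_d\le2^{-1/3}$ for $d=5,6$, and $3/4\le\alpha_d\le2^{-2/5}$ for $d=7,8$;*

*(iii) $\alpha_d=a_d$ for every $d\ge9$.*

Section 2 shows that a slow trajectory must rotate, and that rotations with different periods often need orthogonal planes. Odd $d\ge9$ is the simple case, where counting these planes suffices. In Section 3 we treat $d\le4$, where one must also prove that the trajectory nearly closes up after one turn. In Section 4 we treat even $d$, where the planes can fill the space and the diameter of the remaining trajectory enters the count. Section 5 contains the examples.

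Two ideas come from earlier work. Dafermos and Slemrod [5] showed that contraction semigroups act isometrically on their limit sets, and our estimates are quantitative relatives of this fact. Prescribing an orbit and then extending the operator is the method of Genel and Lindenstrauss [7], see also [1]. It rests on Kirszbraun's theorem [9]: a nonexpansive map from a subset of $\mathbb R^d$ into $\mathbb R^d$ has a nonexpansive extension to $\mathbb R^d$.

All norms on $\mathbb R^d$ are Euclidean. We call $c_h(t)=x(t+h)-x(t)$ a *chord* and set

$$D(t,h)=\|c_h(t)\|,\qquad R(t,h)=\max_{0\le l\le h}D(t,l),\qquad R(t)=\sup_{h\ge0}D(t,h)<\infty .$$

## 2 Scaling limits and a dimension count

**Lemma 2.** *(i) The functions $D(\cdot,h)$, $R(\cdot,h)$, $R$ and $v$ are nonincreasing, and $D(t,\cdot)$ is subadditive.*

*(ii) $\int_t^\infty\|\ddot x\|^2\le v(t)^2$ and $R(t,1)\ge v(t)/4$.*

*(iii) The total variation of $u\mapsto\langle c_h(t+u),c_{h'}(t'+u)\rangle$ on $[0,\infty)$ is at most $2\Delta^2$, where $\Delta$ is the diameter of the set of endpoints of $c_h(t)$ and $c_{h'}(t')$.*

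**Proof.** Nonexpansiveness gives $\|c_h+\dot c_h\|\le\|c_h\|$, that is, $\frac d{dt}\|c_h\|^2\le-\|\dot c_h\|^2$. This yields (i). Integrating, dividing by $h^2$ and using Fatou's lemma gives the first part of (ii). Since $\|\ddot x\|\le2v$ almost everywhere, $D(t,1/2)\ge v(t)/4$. For (iii) use

$$2\langle a-b,a'-b'\rangle=\|a-b'\|^2+\|b-a'\|^2-\|a-a'\|^2-\|b-b'\|^2,$$

in which each squared distance is nonincreasing in $u$. ∎

Until the end of Section 4 we assume (2) with $1/2<\alpha<1$. Let $X\to\infty$ be a parameter, and write $Y\approx X^a$ if $\log_XY\to a$. By Lemma 2, Helly's selection theorem and a diagonal argument over rational $w$, we can restrict $X$ to a sequence along which, for all $\tau>0$ and $w\ge0$,

$$v(X^\tau)\approx X^{-s(\tau)},\qquad R(X^\tau)\approx X^{-r(\tau)},\qquad R(X^\tau,X^w)\approx X^{-p(\tau,w)}.$$

The three limits are finite and nondecreasing in $\tau$. As functions of $w$, $p(\tau,w)$ is nonincreasing and $w+p(\tau,w)$ is nondecreasing. Moreover,

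$$s(\tau)\le\alpha\tau,\qquad r(\tau)\ge0,\qquad p(\tau,w)\ge\max\{r(\tau),s(\tau)-w\}.$$

We call $\tau$ *regular* if $s$, $r$ and all the functions $p(\cdot,w)$ are continuous at $\tau$. All but countably many $\tau$ are regular. At a regular $\tau$, the limits do not change when $X^\tau$ is multiplied by a constant.

**Definition.** A *mode* with *time* $\tau$ and *period* $w>0$ is a pair $(\tau,w)$, with $\tau$ regular, whose *level* $n=p(\tau,w)$ satisfies $w+n<\tau$ and

$$p(\tau,w')>n\ \text{ for }w'<w,\qquad w'+p(\tau,w')>w+n\ \text{ for }w'>w.\tag{3}$$

Its *reach* is $e=\tau-w-n+2r(\tau)$.

Two modes are *coupled* if their periods differ, and either their times agree or the level of the later one is less than the reach of the earlier one. A regular time $\tau'\ge\tau$ is *transversal* to the mode $(\tau,w)$ if $r(\tau')<\min\{e,p(\tau',w)\}$.

One may picture a mode as a rotation of radius $X^{-n}$ which takes time $X^w$ for one turn.

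**Lemma 3.** *For regular $\tau$, let $\bar w(\tau)$ be the largest $w$ with $p(\tau,w)=s(\tau)-w$. Then $(\tau,\bar w(\tau))$ is a mode, called the first mode at $\tau$. We have $\bar w(\tau)\ge\tau/2$, and its level and reach satisfy*

$$r(\tau)\le\bar n(\tau)=s(\tau)-\bar w(\tau)\le(\alpha-\tfrac12)\tau,\qquad \bar e(\tau)=\tau-s(\tau)+2r(\tau)\ge(1-\alpha)\tau+2r(\tau).\tag{4}$$

**Proof.** Let $N=X^\tau$ and $h=X^w$ with $w<\tau/2$. By Lemma 2(ii), some $t\in[N,2N]$ satisfies $\int_t^{t+h}\|\ddot x\|^2\le hv(N)^2/N$. Hence

$$D(N,h)\ge D(t,h)\ge h\big(v(2N)-hv(N)/\sqrt N\big)\approx X^{w-s(\tau)}.$$

So $p(\tau,w)=s(\tau)-w$ for $w\le\tau/2$. The rest follows from the properties of $p$ listed above. ∎

**Lemma 4.** *If there are $k$ pairwise coupled modes, then $d\ge2k$. If, in addition, some time is transversal to all of them, then $d\ge2k+1$.*

**Proof.** We find $2k$, respectively $2k+1$, chords whose pairwise cosines tend to $0$. Fix a small $\varepsilon>0$.

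For each mode put $N=X^\tau$, and let $H\le X^w$ maximize $D(5N,\cdot)$ on $[0,X^w]$. Then $D(t,H)\approx X^{-n}$ uniformly on $[N,5N]$, and $H\approx X^w$ by (3). Put $B=\lceil X^\varepsilon\rceil$, $L=BH$ and $G=H/B$. Again by (3),

$$R(N,L)/B=o(D(5N,H)),\qquad R(N,G)=o(D(5N,H)).\tag{5}$$

For each time $\tau$ involved, choose a base point $t$ uniformly in $[N,4N]$, independently for distinct times. The *grid* of a mode is $\{t,t+G,\dots,t+L\}$, which has $B^2+1$ points. The transversal time $\tau'$ contributes one chord $c_{H'}$ at its base point, where $D(5N',H')\ge R(5N')/2$ and $N'=X^{\tau'}$. We assign it the level $n'=r(\tau')$.

*Two chords from one mode.* Since $c_L(t)=\sum_{j<B}c_H(t+jH)$, by (5) some summand has cosine at most $o(1)$ with $c_H(t)$. By continuity, the cosine of $c_H(t)$ and $c_H(t+l)$ is $o(1)$ in absolute value for some $l\in[0,L]$. Moving $t+l$ to the grid changes the chord by at most $2R(N,G)$, which preserves this property.

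*Chords from different modes.* Let $(\tau,w)$ be a mode, and let primes refer to a mode of larger period or to the transversal time. For grid points $t_1,t_2$ put $g(u)=\langle c_H(t_1+u),c_{H'}(t_2+u)\rangle$, and let $V$ be the variation of $g$ on $[0,L]$. Averaging over $u=0,H,\dots,(B-1)H$ gives

$$\frac{|g(0)|}{D(t_1,H)D(t_2,H')}\le\frac{V}{D(t_1,H)D(t_2,H')}+\frac{R(N,L)}{B\,D(t_1,H)}+\frac{2R(N',L)}{D(t_2,H')}.$$

The second term tends to $0$ by (5). The third does so for small $\varepsilon$, because $p(\tau',w)>n'$. It remains to estimate the expectation of the first term.

If $\tau\ne\tau'$, put $\tau_*=\min\{\tau,\tau'\}$ and $N_*=X^{\tau_*}$. Applying Lemma 2(iii) on each diagonal of the rectangle in which $(t_1,t_2)$ varies gives $\mathbb EV\le2LR(N_*)^2/N_*$. The expectation is therefore at most $X^{\kappa+\varepsilon+o(1)}$, with

$$\kappa=w+n+n'-\tau_*-2r(\tau_*).$$

If $\tau<\tau'$, then $\kappa=n'-e<0$. If $\tau'<\tau$, then $\kappa<n-e'<0$.

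If $\tau=\tau'$, the base point is shared, and the four endpoints have diameter at most $X^{-n'+\varepsilon+o(1)}$. Lemma 2(iii) now gives the bound $X^{\kappa+3\varepsilon+o(1)}$ with $\kappa=w+n-\tau-n'<0$.

There are $O(X^{4\varepsilon})$ pairs of grid points. For small $\varepsilon$, Markov's inequality shows that all these cosines are $o(1)$ outside an event of probability $O(X^{-c})$, for some $c>0$. The selected chords are then linearly independent. ∎

## 3 Decay of the residual in dimensions at most four

It suffices to treat $d=4$, which we assume in this section. We first show that a nearly stationary curve with one inactive direction has only one frequency.

**Lemma 5.** *Let $y\in C^1(\mathbb R,\mathbb R^4)$ vanish outside $[0,1]$ and satisfy $\|y\|\le1$. Put $K(u,u')=\langle\dot y(u),y(u')\rangle+\langle y(u),\dot y(u')\rangle$ and let $\zeta\in(0,1)$. Suppose that $\iint|K|\le C_0$, and that for some unit vector $\xi$*

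$$\|\langle y(\cdot+h)-y,\xi\rangle\|_{L^1}\le C_0\zeta^7\qquad(0\le h\le\zeta^7).$$

*Then there are $\omega\ge0$ and $C=C(C_0)$ such that $\|y(\cdot+h)-y\|_{L^1}\le|e^{i\omega h}-1|+C\zeta$ for $0\le h\le\zeta^7$.*

**Proof.** Choose orthonormal coordinates with $\int y_iy_j=0$ for $i\neq j$, and put $\sigma_i^2=\int y_i^2$. The matrix $\Gamma_{ij}=\int\dot y_iy_j$ is skew. Integrating $K$ against $y_i(u')$, and then against $y_j(u)$, gives

$$\Big\|\sigma_i^2\dot y_i-\sum_j\Gamma_{ij}y_j\Big\|_{L^1}\le C_0,\qquad|(\sigma_i^2-\sigma_j^2)\Gamma_{ij}|\le C_0 .$$

One of the five intervals $[2^l\zeta,2^{l+1}\zeta)$, $0\le l\le4$, contains no $\sigma_i$. Let $I$ be the set of indices whose $\sigma_i$ lies above it. Put $S_{ij}=2\Gamma_{ij}/(\sigma_i^2+\sigma_j^2)$ for $i,j\in I$, and $S_{ij}=0$ otherwise. The second estimate gives $\Gamma_{ij}/\sigma_i^2-S_{ij}=O(\zeta^{-4})$ for $i\in I$ and all $j$. Hence $\|\dot y_i-(Sy)_i\|_{L^1}=O(\zeta^{-4})$ for $i\in I$.

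Since $S$ is skew, for $h\le\zeta^7$ the coordinates of $y(\cdot+h)-e^{hS}y$ in $I$ are $O(\zeta^3)$ in $L^1$. The other coordinates are $O(\zeta)$. If $|I|\le3$, then $S$ has rank at most two and we are done.

Let $|I|=4$ and put $\eta=(e^{-hS}-\mathrm{Id})\xi$. Then $\|\langle y,\eta\rangle\|_{L^1}=O(\zeta^3)$, so

$$\zeta^2\|\eta\|^2\le\int\langle y,\eta\rangle^2\le O(\zeta^3)\|\eta\|.$$

Thus $\|\eta\|=O(\zeta)$. Split $\mathbb R^4$ into two orthogonal $S$-invariant planes. In one of them $\xi$ has a component of norm at least $1/\sqrt2$, and on that plane $e^{hS}-\mathrm{Id}=O(\zeta)$. Take for $\omega$ the frequency of the other plane. ∎

**Lemma 6.** *Let $\tau$ be regular, $N=X^\tau$, $w=\bar w(\tau)$ and $n=\bar n(\tau)>r(\tau)$. Suppose that $p(\tau,\sigma-n)=n$ for some $\sigma\in(s(\tau),\tau)$. Then, for every small $\gamma>0$, there is $P\approx X^w$ such that $D(4N,P)\le PX^{-\sigma+7\gamma}$ for large $X$.*

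**Proof.** Put $W=X^{\sigma-n}$, $\rho=R(N,2W)\approx X^{-n}$ and $\zeta=X^{-\gamma}$, where

$$7\gamma<\min\{n-r(\tau),\ \tau-\sigma,\ \sigma-s(\tau)\}.$$

The time $\tau$ is transversal to the first mode. Let $c_H$ and $b=c_{H'}$ be the chords used for them in Lemma 4.

*Step 1: an approximate period.* Put $z(t)=-W^{-1}\int_0^Wc_h(t)\,dh$. Then $\|z\|\le\rho$ and $\|\dot z-\dot x\|\le\rho/W$ on $[N,\infty)$. By Lemma 2(iii), we can choose $t_0\in[N,2N]$ such that $\langle z,b\rangle$ varies by at most $2R(N)^2W/N$ on $[t_0,t_0+W]$. On this interval $\|b-b(t_0)\|\le2\rho$. So, with $\xi=b(t_0)/\|b(t_0)\|$, the function $\langle z,\xi\rangle/\rho$ is constant there up to $o(\zeta^7)$.

Fix a smooth $\chi:\mathbb R\to[0,1]$, supported in $[0,1]$ and equal to $1$ on $[1/4,3/4]$. Put $y(u)=\chi(u)z(t_0+Wu)/\rho$. By Lemma 2(iii), $\langle y(u),y(u')\rangle$ has variation $O(1)$ on every diagonal. Hence Lemma 5 applies. Integrating only over the part where $\chi=1$ and using monotonicity, we obtain $\omega\ge0$ with

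$$D(3N,h)\le C\rho\,(|e^{i\omega h}-1|+\zeta)\qquad(0\le h\le\zeta^7W).$$

Taking $h=H$ shows that $\omega H\ge X^{-o(1)}$. So some integer multiple $P$ of $2\pi/\omega$ satisfies $P\approx X^w$, and

$$D(3N,jP)\le X^{-n-\gamma+o(1)}\qquad(j\in\mathbb N,\ jP\le\zeta^7W).\tag{6}$$

*Step 2: doubling.* Put $J=\lceil\log_2N\rceil$. Let $h\le\zeta^7W$ be a positive multiple of $P$, and let $t^*\in[3N+N/J,4N]$ satisfy $D(t^*,h)\ge hX^{-\sigma}$. We claim that, uniformly in $h$ and $t^*$,

$$D(t^*-N/J,2h)\ge(2-o(1))D(t^*,h).\tag{7}$$

Choose $t$ uniformly in $[t^*-N/J,t^*-h]$. Since $J=X^{o(1)}$, the proof of Lemma 4 shows that, with probability $1-o(1)$, there is a grid offset $l$ for which $c_H(t)$, $c_H(t+l)$ and $b(t)$ have pairwise cosines $o(1)$.

Follow these three chords and $c_h(t)$ as $t$ is replaced by $t+u$, $0\le u\le h$. Their lengths are monotone, bounded, and at least $hX^{-\sigma-o(1)}$. The endpoints of any two of them have diameter at most $R(N)$ if $b$ is one of the two, and at most $\rho$ otherwise. In both cases this is at most $X^{o(1)}$ times the longer chord. By Lemma 2(iii), each cosine therefore has expected variation at most $X^{\sigma-\tau+o(1)}$. There are only $O(X^{2\varepsilon})$ offsets, so for small $\varepsilon$ we can choose $t$ such that all the cosines vary by $o(1)$.

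Normalize the first three chords and complete them by their oriented unit normal. This gives a continuous, almost orthonormal frame. In it, the first three coordinates of the unit vector $c_h/\|c_h\|$ are constant up to $o(1)$. Hence so is the square of the fourth coordinate and, by continuity, the fourth coordinate itself.

Between $u=0$ and $u=h$, each of the first three chords changes by at most $2D(t,h)$. By (6), the frame therefore returns to itself up to $o(1)$. So the angle between $c_h(t)$ and $c_h(t+h)$ is $o(1)$. Their sum is $c_{2h}(t)$, and (7) follows by monotonicity.

*Step 3.* Suppose that $D(4N,P)>PX^{-\sigma+7\gamma}$. Starting from $t^*=4N$, apply (7) repeatedly until $h=2^jP\in(\zeta^7W/2,\zeta^7W]$. This takes at most $J$ steps and loses a factor $(1-o(1))^J=X^{-o(1)}$ in total. We obtain $D(3N,h)\ge X^{-n-o(1)}$, contrary to (6). ∎

**Lemma 7.** *Let $\beta\in(\alpha,1)$. Let $\tau_1<\tau_2$ be regular, with $\alpha\tau_2<\beta\tau_1$ and $\bar w(\tau_1)<\bar w(\tau_2)$. Then there is a mode $(\tau_1,w^*)$ of level $r(\tau_1)$ with $w^*+r(\tau_1)\le\beta\tau_1$.*

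**Proof.** If $n=\bar n(\tau_1)$ equals $r(\tau_1)$, take the first mode. Otherwise put $\sigma=\beta\tau_1>s(\tau_2)$.

Suppose that $p(\tau_1,\sigma-n)=n$. For $h=X^{\bar w(\tau_2)}$, Lemma 6 and subadditivity give

$$R(X^{\tau_2},h)\le hX^{-\sigma+7\gamma}+Pv(X^{\tau_2}).$$

For small $\gamma$, both terms have exponent less than $\bar w(\tau_2)-s(\tau_2)$, which contradicts the definition of $\bar w(\tau_2)$. Hence $p(\tau_1,\sigma-n)<n$.

Let $w_0$ be the least point at which $p(\tau_1,\cdot)$ takes the value $p(\tau_1,\sigma-n)$. Let $w^*$ be the largest $w$ with $w+p(\tau_1,w)=w_0+p(\tau_1,w_0)$. This sum is less than $\sigma$, and $(\tau_1,w^*)$ is a mode with $w^*>\bar w(\tau_1)$. It is coupled with the first mode. If its level exceeded $r(\tau_1)$, then $\tau_1$ would be transversal to both modes, and Lemma 4 would give $d\ge5$. ∎

**Theorem 8.** *No $\alpha<1$ is sustainable in $\mathbb R^4$.*

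**Proof.** Assume (2), fix $\beta\in(\alpha,1)$ and put $F(\tau)=(1-\beta)\tau+2r(\tau)$. For regular $\tau$, (4) gives $F(\tau)\le\beta\tau$ and $F(\tau)\le\bar e(\tau)$.

Call $(\tau,W,E)$ *admissible* if $\tau\ge1$ is regular, $\bar w(\tau)\le W\le\beta\tau-r(\tau)$, $0\le E\le F(\tau)$, and

$$r(\tau')\ge E\quad\text{whenever there is a mode of time }\tau'\ge\tau\text{ and period }>W.\tag{8}$$

Condition (8) holds if there are two coupled modes with times at most $\tau$, periods at most $W$ and reaches at least $E$. Indeed, a time $\tau'$ violating (8) would be transversal to both, contrary to Lemma 4.

We start with $(\tau,\bar w(\tau),0)$ and construct a successor $(\tau',W',E')$ of each admissible triple. The regular times $\tau_1\ge\tau$ with $\bar w(\tau_1)\le W$ include $\tau$ and are bounded by $2W<2\tau$. Near their supremum we find regular times $\tau\le\tau_1<\tau_2\le2\tau$ with

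$$\bar w(\tau_1)\le W<\bar w(\tau_2),\qquad\alpha\tau_2<\beta\tau_1,$$

and with $\tau_2-\tau_1\le2^{-j}$ at the $j$-th step. By (8), $r(\tau_2)\ge E$. The mode given by Lemma 7 has reach $e^*=\tau_1-w^*+r(\tau_1)\ge F(\tau_1)$.

(a) If $w^*>W$, then $r(\tau_1)\ge E$ by (8). The mode is coupled with the first mode at $\tau_1$. So $(\tau_1,w^*,F(\tau_1))$ is admissible.

(b) If $w^*\le W$, the mode is coupled with the first mode at $\tau_2$, because $\bar n(\tau_2)<\tau_1-w^*\le e^*$. So $(\tau_2,\bar w(\tau_2),\min\{F(\tau_2),e^*\})$ is admissible. Moreover,

$$e^*\ge\tau_1-W+r(\tau)\ge F(\tau)+\tau_1-\tau\ge E+\tau_1-\tau.$$

In both cases $r(\tau')\ge E$ and $E'\ge F(\tau)$. Two steps therefore increase $E$ by at least $1-\beta$, so $\tau\to\infty$ along the sequence. Furthermore, at each step either

$$E'=F(\tau')\ge(1-\beta)\tau'+2E\qquad\text{or}\qquad\tau'-E'\le\tau-E+2^{-j}.$$

Since $\tau'\le2\tau$, the first alternative increases $E/\tau$ by at least $1-\beta$. The second decreases it by at most $2^{-j}$. As $E/\tau\le\beta$, the first alternative occurs only finitely often. Hence $\tau-E$ stays bounded, contradicting $\tau-E\ge(1-\beta)\tau\to\infty$. ∎

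## 4 Decay of the residual in dimensions at least eight

Let $d\ge8$, so that $d=2m+3$ or $d=2m+4$ with $m\ge2$. Assume that $\alpha<a_d$ and put $A=1-\alpha$. The assumption is equivalent to

$$Q_d(q)(\alpha-q/2)<A\qquad\text{for all }q>0.\tag{9}$$

Taking $q=1$ shows that $\alpha<3/4$.

**Lemma 9.** *There is $\theta\in(0,1)$ such that*

$$q^m\big(\alpha-qb+(q-1)\varrho\big)\le\theta\min\{A+2\varrho,\ 1-b\}$$

*whenever $q\ge0$, $1/2\le b\le\alpha$ and $0\le\varrho\le\alpha-qb$, where $\varrho=0$ is required if $d$ is odd.*

**Proof.** By compactness it suffices to prove the strict inequality with $\theta=1$. Put $\nu=\alpha-qb\le\alpha-q/2$. The left side is affine in $\varrho$ and the right side is concave, so we only check $\varrho=0$ and $\varrho=\nu$.

At $\varrho=0$, (9) gives $q^m\nu<A\le1-b$. At $\varrho=\nu$, with $d$ even, the left side is $q^{m+1}\nu$. It is less than $A+2\nu$ by (9). If $q\le1$, it is also less than $A\le1-b$. If $q>1$, then, as $q\le2\alpha$,

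$$q^{m+1}\nu+b\le q^{m+1}(\alpha-q/2)+\tfrac12<qA+\tfrac12\le2\alpha(1-\alpha)+\tfrac12\le1.\qquad∎$$

**Theorem 10.** *For $d\ge8$, no $\alpha<a_d$ is sustainable in $\mathbb R^d$.*

**Proof.** Assume (2). By (4), the interval $I(\tau)=(\bar n(\tau),\bar e(\tau))$ contains the nonempty interval $((\alpha-\frac12)\tau,A\tau)$. First modes with distinct periods whose intervals meet are coupled. By Lemma 4, $\bar w$ therefore takes only finitely many values on the regular times of any compact subinterval of $(0,\infty)$.

*Step 1: records.* Since $\bar w(\tau)\ge\tau/2$, there are $1=\delta_0<\delta_1<\dots\to\infty$ and $w_1<w_2<\dots$ such that

$$\max\{\bar w(\tau'):1<\tau'<\tau,\ \tau'\text{ regular}\}=w_i\qquad\text{for }\delta_{i-1}<\tau\le\delta_i.$$

The value $w_i$ is attained at regular times $\tau\ge\delta_{i-1}$ arbitrarily close, or equal, to $\delta_{i-1}$. Hence

$$\delta_i/2\le w_i\le\alpha\delta_{i-1}-r(\delta_{i-1}+).\tag{10}$$

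For odd $d$ put $r_i=0$. For even $d$ put

$$r_i=\begin{cases}r(\delta_i-),&\text{if }r(\delta_i-)<s(\delta_i-)-w_i,\\ r(\delta_i+),&\text{otherwise.}\end{cases}$$

In the even case there are regular times $\tau$ arbitrarily close to $\delta_i$, with $r(\tau)$ arbitrarily close to $r_i$, such that

$$p(\tau,w_i)>r(\tau).\tag{11}$$

For the first alternative take $\tau<\delta_i$ and use $p(\tau,w_i)\ge s(\tau)-w_i$. For the second take $\tau$ with $\bar w(\tau)=w_{i+1}$.

For $i\ge2$ define

$$e_i=\min\{A\delta_i+2r_i,\ \delta_i-w_i\},\qquad z_i=\alpha\delta_i-r_i,\qquad f_{i+1}=z_i-w_{i+1}+r_{i+1}.$$

Then $A\delta_i\le e_i\le\delta_i$ and $\delta_i/2\le z_i\le\delta_i$. By (10) and the monotonicity of $(r_i)$,

$$w_i\le z_{i-1},\qquad f_i\ge\max\{r_i,\ \alpha\delta_{i-1}-w_i\}\qquad(i\ge3).\tag{12}$$

We have $\bar e(\tau)\ge e_i$ for regular $\tau\ge\delta_i$. We also have

$$\lim_{\tau\uparrow\delta_i}\bar e(\tau)=\delta_i-s(\delta_i-)+2r(\delta_i-)\ge e_i.\tag{13}$$

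Indeed, the limit is at least $A\delta_i+2r_i$ in the odd case and under the first alternative. It is at least $\delta_i-w_i$ under the second.

*Step 2: each $\ell>1$ lies in at most $m$ of the intervals $(f_i,e_{i-1})$, $i\ge3$.* Suppose that it lies in those with indices $i_0<\dots<i_m$. For each such index $i$, (12) gives a first mode of period $w_i$, at a time $\tau$ near $\delta_{i-1}$, with $\ell\in I(\tau)$.

The union of the $I(\tau)$ over regular $\tau\in(1,\delta_{i_0-1})$ is connected, because it contains the interval $(\alpha-\frac12,A\delta_{i_0-1})$ and each $I(\tau)$ meets this interval. By (13), the union contains $\ell$. This gives one more first mode whose interval contains $\ell$, of period less than $w_{i_0}$.

These $m+2$ modes are pairwise coupled, which is impossible for $d=2m+3$. For $d=2m+4$ we have $r_{i_m}\le f_{i_m}<\ell$. So a time as in (11), with $i=i_m$, is transversal to all of them. This contradicts Lemma 4 as well.

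*Step 3: summation.* Since $e_i\to\infty$, Step 2 with $\ell=2$ shows that $f_i\ge2$ for all $i\ge i_*$, say. Integrating Step 2 against $d\ell/\ell$ over $(1,\delta_M)$ gives $\sum_{i=i_*}^M\ln(e_{i-1}/f_i)\le m\ln\delta_M$. Therefore

$$\sum_{i=i_*}^M\ln\frac{e_i}{f_i}\le(m+1)\ln\delta_M+O(1).\tag{14}$$

Now put $q_i=z_i/z_{i-1}$. Then

$$q_if_i=\alpha\delta_i-q_iw_i+(q_i-1)r_i,$$

and (12) gives $r_i\le\alpha\delta_i-q_iw_i$. Lemma 9, with $b=w_i/\delta_i$ and $\varrho=r_i/\delta_i$, yields $q_i^{m+1}f_i\le\theta e_i$. The product of the $q_i$ telescopes, so the left side of (14) is at least

$$M\ln(1/\theta)+(m+1)\ln\delta_M-O(1).$$

This is impossible for large $M$. ∎

## 5 Slow trajectories

The examples use $k$ planes in turn, each for rotations of ever lower frequency. Starting a rotation violates nonexpansiveness, and a slowly contracting coordinate compensates for this. In odd dimension this is the spare coordinate. In even dimension it can be the radius of the rotation which is due next.

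**Theorem 11.** *Let $k\ge2$, $1/2<\alpha<1$, $1<q<2\alpha$ and $\nu=\alpha-q/2$.*

*(i) If $q^{k-1}\nu>1-\alpha$ and $\alpha q^{k-1}>1$, then $\alpha_{2k+1}\le\alpha$.*

*(ii) If $(q^{k-1}-2)\nu>1-\alpha$, then $\alpha_{2k}\le\alpha$.*

**Proof.** Put $\varrho=0$ in case (i) and $\varrho=\nu$ in case (ii). Since $q>1$, we have $q\nu<\alpha-1/2$. In case (ii) we also have $\alpha q^{k-1}>2\alpha>1+\nu$. So, in both cases,

$$(\alpha-\tfrac12)/q>\varrho,\qquad \nu q^{k-1}>1-\alpha+2\varrho,\qquad \alpha q^{k-1}>1+\varrho.\tag{15}$$

Fix a small $\varepsilon>0$, on which constants may depend. Put

$$t_j=\exp(q^j),\qquad \omega_j=\sqrt{\varepsilon/t_j},\qquad \phi_j(t)=\omega_j^{-1}t^{-\varepsilon}(t+t_{j-1})^{-\alpha}.$$

For large $j$, let $\chi_j$ be a smooth function which rises from $0$ to $1$ on $[t_{j-k}/4,t_{j-k}/2]$, equals $1$ on the *plateau* $[t_{j-k}/2,t_j/32]$, falls to $0$ on $[t_j/32,t_j/16]$, and vanishes elsewhere. We take rescalings of fixed monotone profiles, so that $|\chi_j^{(l)}(t)|\le Ct^{-l}$ for $l=1,2$.

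Define a curve $x$ in $\mathbb C^k$ by placing $\chi_j\phi_je^{i\omega_jt}$ in the coordinate $j\bmod k$, for all large $j$. Within one coordinate, the supports are separated by a factor $4$. In case (i), add the real coordinate $t^{-\varepsilon}$.

Then $x(t)\to0$ and $\|\dot x(t)\|\le Ct^{-\alpha}$. On $[t_{j-1}/32,t_j/32]$ we have $\|\dot x\|\ge\omega_j\phi_j\ge ct^{-\alpha-\varepsilon}$.

For $u<t$ and a coordinate $y$, write $\Delta y=y(t)-y(u)$ and

$$\mathcal E_y=\langle\Delta y,\Delta\dot y\rangle+\tfrac12|\Delta\dot y|^2 .$$

We will show that $\sum_y\mathcal E_y\le0$ for all large $u$. This says that $x(t)\mapsto x(t)+\dot x(t)$ is well defined and nonexpansive on a tail of the curve. A Kirszbraun extension $T$ fixes $0$ by continuity, and the tail, shifted in time, solves (1). Letting $\varepsilon\to0$ then proves the theorem.

Let $u\in[t_{j-1},t_j]$, $\vartheta=\min\{1,(t-u)/u\}$ and $Z=t_j^{-\varrho-\varepsilon}$. By (15), as $j\to\infty$,

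$$u^{1/2-\alpha}=o(Z),\qquad \sup_{l\ge j+k}\ \sup_{t\ge1}\phi_l(t)=o(Z^2t_j^{\alpha-1}),\qquad t_j\omega_{j+k}\phi_{j+k}(u)=o(Z).\tag{16}$$

For $y=\rho(t)e^{i\omega t}$, put $\kappa=|e^{i\omega(t-u)}-1|^2$ and $g=\dot\rho+\omega^2\rho$. The identity $|ae^{i\omega t}-be^{i\omega u}|^2=(a-b)^2+ab\kappa$ for real $a,b$, together with its polarization, gives

$$\mathcal E_y\le\Delta\rho\,\Delta\dot\rho+(\Delta\dot\rho)^2+\omega^2(\Delta\rho)^2+\kappa\Big[\dot\rho(u)\dot\rho(t)+\tfrac12\rho(u)g(t)+\tfrac12g(u)\rho(t)\Big].\tag{17}$$

On the support of $\chi_l$, both $-\dot\phi_l/\phi_l$ and $-\ddot\phi_l/\dot\phi_l$ lie in $[\varepsilon/t,3/t]$, and $\omega_l^2\le\varepsilon/(16t)$. In particular, $g\le\frac{15}{16}\dot\rho\le0$ except during a rise. We distinguish three cases for each coordinate.

(a) *The interval $[u,t]$ lies in one plateau.* The bracket in (17) is nonpositive, and $16\omega^2|\Delta\rho|\le\Delta\dot\rho\le3|\Delta\rho|/u$. Hence

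$$\mathcal E_y\le\tfrac12\Delta\rho\,\Delta\dot\rho\le-c\rho(u)^2\vartheta^2/u.$$

This also covers the coordinate $t^{-\varepsilon}$, with $\omega=0$.

(b) *Case (a) fails and $t\le2u$.* Unless $y$ vanishes on $[u,t]$, the interval meets the fall of $\chi_j$ or the rise of $\chi_{j+k}$, and $u$ is comparable to $t_j$. The corresponding $\phi$ satisfies $\phi(u)=o(Z)$ by (16), and $|\rho^{(l)}|\le C\phi(u)u^{-l}$ on $[u,t]$ for $l\le2$.

So the first three terms of (17) are $o(Z^2)\vartheta^2/u$. Since $\kappa\le\omega^2u^2\vartheta^2$, the term $\kappa\dot\rho(u)\dot\rho(t)$ is $O(\vartheta^2u^{-2\alpha})$. The terms containing $g$ are nonpositive in a fall, and are $O((u\omega\phi(u))^2\vartheta^2/u)$ in a rise. By (16), $\mathcal E_y\le o(Z^2)\vartheta^2/u$.

(c) *Case (a) fails and $t>2u$.* Put $\rho=|y|$. If $t$ lies in the support of an index less than $j+k$, then it lies in the fall of that index, where $\phi\le Ct^{1/2-\alpha}$. By (16), we therefore always have $\rho(t)+t|\dot\rho(t)|=o(Z)$. The same holds at $u$, unless $u$ lies in a plateau.

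Let $\omega$ and $\omega'$ be the frequencies at $u$ and at $t$. Expanding $\mathcal E_y$ gives

$$\mathcal E_y\le\rho(u)\dot\rho(u)+\rho(t)\dot\rho(t)+|\dot\rho(u)|\rho(t)+\rho(u)|\dot\rho(t)|+|\omega-\omega'|\rho(u)\rho(t)+Cu^{-2\alpha}.$$

The frequency term vanishes unless $t$ belongs to a later support than $u$, whose index is then at least $j+k$. Since $\omega\rho(u)\le u^{-\alpha}$, this term is $o(Z^2)/u$ by (16). Thus $\mathcal E_y\le o(Z^2)/u$. If $u$ lies in a plateau, then $\varepsilon\rho(u)/u\le-\dot\rho(u)\le3\rho(u)/u$, and we obtain the stronger bound

$$\mathcal E_y\le-\tfrac\varepsilon2\rho(u)^2/u+o(Z^2)/u.$$

So every coordinate contributes at most $o(Z^2)\vartheta^2/u$. One coordinate contributes at most $-cZ^2\vartheta^2/u$. In case (i) it is $t^{-\varepsilon}$. In case (ii) it is the coordinate of index $j+1$, because $[u,2u]$ lies in its plateau and $\phi_{j+1}(u)\ge cZ$. Hence $\sum_y\mathcal E_y\le0$ for large $u$. ∎

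**Proof of Theorem 1.** The one-dimensional curve $t^{-\varepsilon}$ of case (a) shows that $\alpha_1\le1$. With Theorem 8, this proves (i).

We have $q^2(3/4-q/2)\le1/4$ for $q>0$, and $Q_8(q)=q^2$ for $q\le3/2$. Hence $a_8=3/4$, and Theorem 10 gives the lower bounds in (ii). For the upper bounds, apply Theorem 11(i) with $(k,q)=(2,2^{1/3})$ and $(k,q)=(3,2^{1/5})$. Both of its conditions are equalities at $\alpha=2^{-1/3}$, respectively $\alpha=2^{-2/5}$, and they hold strictly for larger $\alpha$.

Let $d\ge9$, so that $m\ge3$. Theorem 10 gives $\alpha_d\ge a_d$. The function $q^m(3/4-q/2)$ is at most $1/4$ on $(0,1]$, equals $1/4$ at $q=1$, and has positive derivative there. So $a_d<3/4$, and a minimizer $q$ in the definition of $a_d$ lies in $(1,2a_d)$.

If $Q_d(q)=q^{m+1}-2$ with $d$ even, apply Theorem 11(ii) with $k=m+2$ and $\alpha\downarrow a_d$. Otherwise $q$ maximizes $q^m(a_d-q/2)$, with maximum $1-a_d$. Then $a_d-q/2=a_d/(m+1)$, and

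$$a_dq^m=(m+1)(1-a_d)>1.$$

So Theorem 11(i) applies with $k=m+1$ and $\alpha\downarrow a_d$. In both cases $\alpha_d\le a_d$. ∎

**Remark 12.** The passage from an odd dimension to the next even one sometimes has no effect. Since $Q_{10}=Q_9$ on $(0,3/2]$, we have $\alpha_{10}=\alpha_9$.

On the other hand, $\alpha_d<\alpha_{d-1}$ for all large even $d$. Indeed, the minimizer for $d-1$ solves $q^{m+1}+(m+1)q=2m$. So $q^m(q-1)\sim\ln m$, and eventually $q^{m+1}-2>q^m$. Numerical evaluation of the formula places the first strict inequality at $d=38$:

| $d$ | 9, 10 | 11, 12 | 21, 22 | 35, 36 | 37 | 38 |
|---|---|---|---|---|---|---|
| $\alpha_d$ | 0.74294 | 0.72940 | 0.66492 | 0.61575 | 0.61107 | 0.61104 |

We have not determined $\alpha_d$ for $5\le d\le8$.

**Remark 13.** Theorem 1 cannot be turned into an estimate valid at all large times. For every positive function $\psi(t)\to0$ there is a planar system with $\limsup_{t\to\infty}\sqrt t\,v(t)/\psi(t)=\infty$.

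To see this, let $\rho_1=1$. Given $\rho_j$, choose $\omega_j\le2^{-j}$ so small that $\psi(t_j)\le\rho_j/j$, where $t_j=\omega_j^{-2}\ln2$, and put $\rho_{j+1}=\omega_j^2\rho_j/16$. Set $T(0)=0$, and $T(z)=(1-\omega_j^2+i\omega_j)z$ on the annulus $\rho_j/2\le|z|\le\rho_j$. There $|T(z)|\le|z|-2\rho_{j+1}$, so $T$ is nonexpansive on its domain.

Extend $T$ by Kirszbraun's theorem. Its fixed point set is convex and misses the annuli, so it is $\{0\}$. By [2], the trajectory from $x_0=1$ tends to $0$. It therefore spends time $t_j$ in the $j$-th annulus, with speed at least $\omega_j\rho_j/2$. Since $v$ is nonincreasing, $\sqrt{t_j}\,v(t_j)\ge\rho_j/3\ge j\psi(t_j)/3$.

**Remark 14.** For the relaxed system of [2], suppose that $\Lambda(t)=\int_0^t\lambda\to\infty$. By the time rescaling in [2, Section 4], its residual is $v(\Lambda(t))$. Theorem 1 therefore holds for it with $\Lambda(t)$ in place of $t$ in (2). If $\lambda$ is bounded and bounded away from zero, the exponents $\alpha_d$ are unchanged.
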